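# EXTREMAL TRANSLATES OF SET SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of translations bringing given nonempty closed bounded sets in a Banach space into extremal position is investigated. A nonzero Banach lattice is shown to contain no copy of $c_0$ if and only if every three such sets, not assumed convex, admit these translations. The number three cannot be reduced: every Banach space containing $L_1[0,1]$ has a closed bounded set with nonempty interior, any two translates of which are regular at each of their common points. Outside the class of lattices the characterization fails, even for Asplund spaces.

*Mathematics Subject Classification.* 49J52, 49J53, 46B42; Secondary: 46B22.

*Key words and phrases.* extremality, stationarity, regularity, set system, variational principle, Banach lattice.

## 1. Introduction

Closed sets $\Omega_1,\dots,\Omega_n$ are in *extremal* position when they have a common point but can be pulled apart by arbitrarily small shifts. The *extremal principle* [14] gives dual conditions at such a point, and its validity characterizes Asplund spaces [18]. In [13] extremality is placed at the top of a scale which continues with local extremality, stationarity and weak stationarity. The absence of the last property is called *regularity*. Further dual conditions can be found in [3].

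These results take the point as given. We ask whether it exists: *can given closed bounded sets always be translated into extremal position, and does the answer depend on their number?* In finite dimensions one slides the sets apart until the last moment of contact. In infinite dimensions there may be no last moment.

For two sets the question is whether $\Omega_1-\Omega_2$ contains one of its boundary points (see [2, 17] and [13, Section 6]). It always does in spaces with the Radon–Nikodým property. The case of two convex bodies has been studied in approximation theory under the name of *antiproximinal sets*; see the survey [6]. Edelstein and Thompson [7] found two bounded closed convex bodies in $c_0$ with an open sum. Borwein, Jiménez-Sevilla and Moreno [1] found such pairs in all spaces containing a complemented copy of $c_0$. They also excluded symmetric pairs in spaces with the convex point of continuity property, a class which does not include $L_1[0,1]$. We know of no earlier work on the role of the number of sets.

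This number turns out to matter. Let $X$ be a nonzero closed subspace of a Banach lattice which does not contain $c_0$. We prove that any **three** nonempty closed bounded sets in $X$ can be translated so that they are extremal and have exactly one common point. No convexity or compactness is assumed. On the other hand, in any space containing $L_1[0,1]$ there are **two** such sets which are regular however they are translated. Thus exactly three sets are needed in $L_1[0,1]$, in the space of measures, and in $W^{1,1}$ and $BV$. Among Banach lattices the three-set property characterizes those without $c_0$. This is an existence counterpart of the extremal characterization of Asplund spaces.

The reason for the number three is two-dimensional. If approximate contacts of three sets fail to converge, then exchanging their components moves the relative position of the sets to the vertices of a triangle. On such triangles $|z|^p$ has the sub-mean-value property for some $p<1$, which is false on segments. Inequalities of this kind come from the theory of Hardy spaces [5, 11]. Our use of one is modelled on the analytic Radon–Nikodým property of lattices without $c_0$ [4] and on the plurisubharmonic barriers of [8].

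Section 2 contains the definitions. Section 3 establishes a variational principle in Banach lattices, which is applied to three sets in Section 4. The example with two sets occupies Section 5. Section 6 presents spaces in which no number of sets is enough, and Section 7 draws the conclusions.

All spaces are real Banach spaces different from $\{0\}$. "Contains $Y$" means "has a subspace isomorphic to $Y$". The closed ball with centre $x$ and radius $\rho$ is $B_\rho(x)$, and $B_\rho=B_\rho(0)$. The distance from $x$ to $\Omega$ is $d(x,\Omega)$. Products carry the maximum norm. A function has a *strong maximum* at a point of a set if every maximizing sequence in the set converges to that point.

## 2. Translates of a set system

For closed sets $\Omega_1,\dots,\Omega_n$ $(n>1)$ with a common point $x^\circ$, the following constants are considered in [13]:

$$\theta_\rho[\Omega_1,\dots,\Omega_n](x^\circ)=\sup\Big\{r\ge0:\ \bigcap_{i=1}^n(\Omega_i-a_i)\cap B_\rho(x^\circ)\neq\emptyset\ \ \forall a_i\in B_r\Big\},$$

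$$\theta[\Omega_1,\dots,\Omega_n](x^\circ)=\liminf_{\rho\to+0}\theta_\rho[\Omega_1,\dots,\Omega_n](x^\circ)/\rho,$$

$$\hat\theta[\Omega_1,\dots,\Omega_n](x^\circ)=\liminf_{\omega_i\to x^\circ,\ \omega_i\in\Omega_i}\theta[\Omega_1-\omega_1,\dots,\Omega_n-\omega_n](0).$$

The system is *extremal* at $x^\circ$ if $\theta_\rho=0$ for all $\rho>0$. It is *weakly stationary* if $\hat\theta=0$, and *regular* if $\hat\theta>0$. Extremality implies weak stationarity.

From now on the sets are nonempty, closed and bounded, and need not intersect.

**Definition 1.** A *translate* of $\{\Omega_1,\dots,\Omega_n\}$ is a system $\{\Omega_1-\omega_1,\dots,\Omega_n-\omega_n\}$ with $\omega_i\in\Omega_i$. It is called extremal (weakly stationary, regular) if it has this property at $0$.

Up to a common shift, every way of translating the sets so that they pass through a marked point has this form.

**Definition 2.** $\nu(X)$ is the least $n\ge2$ such that every system of $n$ nonempty closed bounded sets in $X$ has an extremal translate. If there is no such $n$, then $\nu(X)=\infty$.

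None of these notions changes under equivalent renorming. An equivalent norm on a subspace extends to an equivalent norm on the whole space. Hence, whenever $X$ contains $Y$, we may assume that it does so isometrically.

**Proposition 1.**

(i) *A translate is extremal if and only if for every $\varepsilon>0$ there are $a_i\in B_\varepsilon$ with $\bigcap_i(\Omega_i-\omega_i-a_i)=\emptyset$.*

(ii) *If a subsystem has an extremal translate, so does the whole system.*

(iii) *If the sets $\Omega_i-\omega_i$ have a common interior point, the translate is not extremal. If they are also convex, it is regular.*

*Proof.* For large $\rho$ the ball $B_\rho$ contains all the sets $\Omega_i-\omega_i-a_i$ with $\|a_i\|\le1$. This gives (i), which implies (ii) and the first part of (iii). The second part of (iii) is contained in [13, Proposition 14]. □

We shall use the following classical fact [19, Section 5].

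(SE) *If $D$ is a nonempty bounded set in a space with the Radon–Nikodým property (for instance, a reflexive space), then some continuous linear functional has a strong maximum on the closed convex hull of $D$. In particular, all its maximizing sequences in $D$ converge to the same point.*

It has a well-known consequence.

**Proposition 2.** *If $X$ has the Radon–Nikodým property, then $\nu(X)=2$.*

*Proof.* Take a functional $f$ given by (SE) for $D=\Omega_1-\Omega_2$. Any two sequences maximizing $f$ on $\Omega_1$ have difference tending to $0$, as one sees by subtracting from both a sequence minimizing $f$ on $\Omega_2$. Hence $f$ attains its supremum on $\Omega_1$ at some $\omega_1$. Similarly it attains its infimum on $\Omega_2$ at some $\omega_2$. The strong maximum point $\omega_1-\omega_2$ is not interior to $D$, and Proposition 1 (i) applies. □

## 3. A variational principle in Banach lattices

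Let $\tau_1,\tau_2,\tau_3\in\mathbb C=\mathbb R^2$ be the cube roots of unity. For $u\in X$ put
$$\tau_ju=\big((\operatorname{Re}\tau_j)u,(\operatorname{Im}\tau_j)u\big)\in X^2.$$
With a closed set $C\subset X^2$ and a point $z\in C$ we associate the constant

$$\kappa[C](z)=\lim_{\delta\to+0}\ \sup\big\{\|u\|:\ u\in X,\ \ d(z+\tau_ju,C)\le\delta,\ j=1,2,3\big\}.\tag{1}$$

Thus $\kappa[C](z)=0$ means that $u_k\to0$ whenever $d(z+\tau_ju_k,C)\to0$ for $j=1,2,3$. The aim of this section is to find a point with this property.

The first ingredient is an inequality of the type found in [5, 11].

**Proposition 3.** *There is a $p\in(0,1)$ such that*

$$|\xi|^p\le\frac13\sum_{j=1}^3|\xi+\tau_jw|^p\qquad\text{for all }\xi,w\in\mathbb C.\tag{2}$$

*Proof.* By homogeneity we may take $\xi=1$. Denote the right-hand side by $A(p,w)$. If $|w|\ge2$, every term is at least $1$.

Expand $|1+w|^p=(1+w)^{p/2}(1+\bar w)^{p/2}$ and use $\sum\tau_j=\sum\tau_j^2=0$. This gives
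$$A(p,w)=1+\tfrac{p^2}4|w|^2+O(|w|^3)\quad\text{as }w\to0,$$
uniformly in $p\in[1/2,1]$. Hence there is a $\delta>0$ such that $A(p,w)\ge1$ for these $p$ and $|w|\le\delta$.

For $w\ne0$ the three numbers $1+\tau_jw$ have mean $1$ and are not collinear, so $A(1,w)>1$. By continuity and compactness, $A(p,w)>1$ on the annulus $\delta\le|w|\le2$ for all $p$ close to $1$. □

This $p$ is fixed for the rest of the section.

Suppose first that $X$ is a *separable* Banach lattice not containing $c_0$. Its norm is order continuous and it has a weak unit. It can therefore be identified with a lattice ideal of $L_1(\mu)$, where $\mu$ is a probability measure, the ideal contains the constants, and the inclusion is continuous [16, Theorems 1.c.4 and 1.b.14]. Elements $z\in X^2$ become complex-valued functions, and $\|z\|\le\|\,|z|\,\|\le2\|z\|$. Put $\zeta_1=0$, $\zeta_2=1$, $\zeta_3=\mathrm i$.

**Proposition 4.** *Let $X$ be as just described and let $C\subset X^2$ be nonempty, closed and bounded. There are nonnegative measurable functions $h_1,h_2,h_3$ such that*

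$$\psi(z)=\sum_{j=1}^3\int h_j\,|z-\zeta_j|^p\,d\mu\tag{3}$$

*is finite and uniformly continuous on $X^2$ and has a strong maximum on $C$.*

*Proof.* Put $q=1/p>1$. Let $E$ be the $q$-convexification of $X$ [16, Section 1.d], that is, the Banach lattice of measurable $y$ with $|y|^q\in X$, normed by $\|y\|_E=\|\,|y|^q\|^{1/q}$.

If $y_k\in E$ are disjoint, nonnegative and normalized, then
$$\Big\|\sum t_ky_k\Big\|_E^q=\Big\|\sum|t_k|^qy_k^q\Big\|\le\sum|t_k|^q .$$
The inequality shows that $(y_k)$ is not equivalent to the unit vector basis of $\ell_1$. The equality shows that it is not equivalent to that of $c_0$, since $X$ does not contain $c_0$. A Banach lattice with no sublattice isomorphic to $\ell_1$ or $c_0$ is reflexive [16, Theorem 1.c.5], so $E$ is reflexive. In particular its norm is order continuous. Hence the dominated convergence theorem holds in $E$, and every functional on $E$ is integration against a measurable function [16, Section 1.b].

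Consider the bounded set
$$D=\big\{(y_1,y_2,y_3)\in E^3:\ \text{for some }z\in C,\ \ |y_j|=|z-\zeta_j|^p,\ j=1,2,3\big\}.$$
Let $g=(g_1,g_2,g_3)$ be a functional given by (SE) for $D$. Write $g_j=\sigma_jh_j$, where $h_j=|g_j|$ and $\sigma_j$ takes the values $\pm1$, and define $\psi$ by (3). Since $\big|\,|\xi|^p-|\xi'|^p\big|\le|\xi-\xi'|^p$,
$$|\psi(z)-\psi(z')|\le\Big(\sum_j\|g_j\|_{E^*}\Big)\,\big\|\,|z-z'|\,\big\|^p .$$
This proves uniform continuity.

If $y\in D$ corresponds to $z\in C$, then $\langle g,y\rangle\le\psi(z)$, with equality for $y_j=\sigma_j|z-\zeta_j|^p$. Consequently a sequence $(z_k)$ maximizing $\psi$ on $C$ produces a sequence maximizing $g$ on $D$. By (SE),
$$|z_k-\zeta_j|^p\to w_j\quad\text{in }E,\qquad j=1,2,3,$$
for some $w_j\in E$. The convergence also holds in measure. The identities
$$2\operatorname{Re}\xi=|\xi|^2+1-|\xi-1|^2,\qquad 2\operatorname{Im}\xi=|\xi|^2+1-|\xi-\mathrm i|^2$$
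now show that $z_k$ converges in measure to a function $z$. We have $|z|^p=w_1$, so $z\in X^2$.

Since $|z_k-z|^p\le|z_k|^p+w_1$,
$$|z_k-z|^p\le\min\big(|z_k-z|^p,\,2w_1\big)+\big|\,|z_k|^p-w_1\big| .$$
Both terms on the right tend to $0$ in $E$, the first by dominated convergence. Hence $z_k\to z$ in $X^2$.

So every maximizing sequence converges to a point of $C$. Interlacing two such sequences shows that the limit is always the same. □

Separability is not needed in the next statement.

**Theorem 1.** *Let $X$ be a Banach lattice not containing $c_0$. Every nonempty closed bounded set $C\subset X^2$ has a point $z^\circ$ with $\kappa[C](z^\circ)=0$.*

*Proof.* 1) Let $X$ be separable. Take $\psi$ from Proposition 4, with strong maximum at $z^\circ$. Suppose that $z_k^j\in C$ and $\|z_k^j-z^\circ-\tau_ju_k\|\to0$ for $j=1,2,3$. Applying (2) pointwise and then using uniform continuity, we get
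$$\psi(z^\circ)\le\frac13\sum_{j=1}^3\psi(z^\circ+\tau_ju_k)=\frac13\sum_{j=1}^3\psi(z_k^j)+o(1).$$
No term $\psi(z_k^j)$ exceeds $\psi(z^\circ)$, so each sequence $(z_k^j)_k$ is maximizing. Hence $z_k^j\to z^\circ$ and $u_k\to0$.

2) In the general case suppose that $\kappa[C]>0$ everywhere on $C$. Then $C$ is the union of the sets
$$C_m=\{z\in C:\ \kappa[C](z)>1/m\},\qquad m=1,2,\dots$$
Starting from one point and adding countably many elements at each of countably many steps, we construct nonempty countable sets $Z\subset C$ and $U\subset X$ such that, for all positive integers $m,l$:

(a) if $z\in Z$ and $C_m\ne\emptyset$, there is a $z'\in Z\cap C_m$ with $\|z-z'\|<d(z,C_m)+1/l$;

(b) if $z\in Z\cap C_m$, there is a $u\in U$ with $\|u\|>1/m$ and $d(z+\tau_ju,Z)<1/l$ for $j=1,2,3$.

Let $X_0$ be the closed sublattice generated by $U$ and the components of the points of $Z$. It is separable and does not contain $c_0$.

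Any $z\in\operatorname{cl}Z$ belongs to some $C_m$. By (a) it is a limit of points of $Z\cap C_m$. By (b), $\kappa[\operatorname{cl}Z](z)\ge1/m$, the constant being computed in $X_0$. This contradicts 1). □

## 4. Three sets

**Theorem 2.** *Let $X$ be isomorphic to a closed subspace of a Banach lattice not containing $c_0$. Let $n\ge3$, and let $\Omega_1,\dots,\Omega_n\subset X$ be nonempty, closed and bounded. There are $\omega_i\in\Omega_i$ such that*

(i) *the translate $\{\Omega_1-\omega_1,\dots,\Omega_n-\omega_n\}$ is extremal;*

(ii) *$x_k\to0$ whenever $\max_id(x_k,\Omega_i-\omega_i)\to0$; in particular, $\bigcap_i(\Omega_i-\omega_i)=\{0\}$.*

*Thus $\nu(X)\le3$.*

*Proof.* Both properties survive the addition of further sets, so let $n=3$. Define
$$\Lambda:X^3\to X^2,\qquad\Lambda(x_1,x_2,x_3)=\tau_1x_1+\tau_2x_2+\tau_3x_3 .$$
The vectors $\tau_j$ span $\mathbb R^2$, and up to a factor the only linear relation between them is $\sum\tau_j=0$. Hence $\Lambda$ is surjective and open, and its kernel is the diagonal. Moreover, each difference $x_i-x_j$ is a fixed linear combination of the two components of $\Lambda x$.

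Put $P=\Omega_1\times\Omega_2\times\Omega_3$ and $C=\operatorname{cl}\Lambda(P)$. Theorem 1, applied in the ambient lattice, gives a point $z^\circ\in C$ with $\kappa[C](z^\circ)=0$. This remains true when $u$ in (1) is restricted to $X$.

Let $(v^k)$ and $(w^k)$ be two sequences in $P$ with $\Lambda v^k\to z^\circ$ and $\Lambda w^k\to z^\circ$. Put $u_k=w_1^k-v_1^k$. Since $\Lambda(w^k-v^k)\to0$,
$$w_j^k-v_j^k-u_k\to0,\qquad j=1,2,3 .$$
Replace the $j$th component of $v^k$ by $w_j^k$. The new triple is still in $P$, and its image under $\Lambda$ is
$$\Lambda v^k+\tau_j(w_j^k-v_j^k)=z^\circ+\tau_ju_k+o(1).$$
Therefore $d(z^\circ+\tau_ju_k,C)\to0$ for each $j$. It follows that $u_k\to0$, and so $w^k-v^k\to0$.

Applying this to pairs of subsequences, we see that every sequence in $P$ whose image tends to $z^\circ$ is a Cauchy sequence. Such sequences exist, and they all have the same limit $\omega=(\omega_1,\omega_2,\omega_3)\in P$, with $\Lambda\omega=z^\circ$.

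(i) The point $z^\circ$ is not interior to $C$, since otherwise any small $u\neq0$ would show that $\kappa[C](z^\circ)>0$. As $\Lambda$ is open, there are arbitrarily small $a\in X^3$ with $\Lambda(\omega+a)\notin C$. If $x$ belonged to all three sets $\Omega_j-\omega_j-a_j$, then $\omega+a+(x,x,x)$ would be a point of $P$ with image $\Lambda(\omega+a)$. So the intersection is empty, and Proposition 1 (i) applies.

(ii) Choose $v_j^k\in\Omega_j$ with $v_j^k-\omega_j-x_k\to0$. Then $\Lambda v^k\to z^\circ$. Hence $v^k\to\omega$ and $x_k\to0$. □

**Remark 1.** *With two sets the same exchange yields only the points $z^\circ\pm u_k$. The analogue of (2) for two opposite points fails for every $p<1$. The next section shows that the theorem itself fails for $n=2$.*

## 5. Two sets

**Theorem 3.** *Let $X$ contain $L_1[0,1]$. There is a symmetric closed bounded set $\Omega\subset X$ with nonempty interior such that every translate of $\{\Omega,\Omega\}$ is regular. Thus $\nu(X)\ge3$.*

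We assume that $L_1=L_1[0,1]$ lies in $X$ isometrically and denote its unit sphere by $\Sigma$. Put $\varphi(s)=s/(1+s)$ for $s\ge0$. For $y\in L_1$ define

$$I(y)=\int_0^1\varphi(|y(s)|)\,ds,\qquad Q(y)=\int_0^1\Big(\int_0^sy\Big)^2ds,\qquad\Phi=I+Q.$$

As in Bolza's example of a variational problem without a solution (see [20]), a nonconvex integral is combined here with a weakly continuous quadratic term. Set

$$\Psi(x)=\inf_{y\in\Sigma}\Big(\|x-y\|+\frac{\Phi(y)}{64}\Big),\qquad\Omega=\Big\{x\in X:\ \Psi(x)\le\frac1{32}\Big\}.\tag{4}$$

The function $\Psi$ is even and Lipschitz with constant $1$, and $0\le\Phi<2$ on $\Sigma$. Hence $\Omega$ is symmetric, closed and bounded, and $\Sigma\subset\operatorname{int}\Omega$.

The next proposition says that $\Psi$ can be decreased at any two points by one and the same shift.

**Proposition 5.** *For any $\omega_1,\omega_2\in\Omega$ there is an $\alpha>0$ with the following property. If $x_j\in B_{1/128}(\omega_j)$, $j=1,2$, and $0<t\le1/2$, then for some $u\in B_{3t}$*

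$$\max_{j}\Psi(x_j+u)\le\max_j\Psi(x_j)-\alpha t .\tag{5}$$

*Proof.* Fix $\bar y_j\in\Sigma\cap B_{3/64}(\omega_j)$. Given $x_1,x_2$ and $t$, put $\beta=\max_j\Psi(x_j)\le5/128$. For $0<\eta\le1/128$ write $x_j=y_j+b_j$, where $y_j\in\Sigma$ and

$$\|b_j\|+\Phi(y_j)/64\le\beta+\eta.\tag{6}$$

Then $\|b_j\|\le3/64$ and $\|y_j-\bar y_j\|<1/8$.

We shall find a number $\gamma>0$, depending only on $\bar y_1,\bar y_2$, and a sequence $(u_k)$ such that

$$\limsup_k\|u_k\|<3t,\qquad\limsup_k\Psi(x_j+u_k)\le\beta+\eta-\gamma t/64,\quad j=1,2.\tag{7}$$

Taking $\eta<\gamma t/128$ and $k$ large then gives (5) with $\alpha=\gamma/128$.

Let $A_k^+$ and $A_k^-$ be the sets of $s\in[0,1]$ for which the fractional part of $ks$ lies in $[0,t)$ and in $[t,2t)$, respectively. Three elementary facts will be used.

- For every $f\in L_1$ one has $\int_{A_k^\pm}f\to t\int_0^1f$.
- $Q$ is weakly sequentially continuous, because the primitives of a weakly convergent sequence converge pointwise and boundedly.
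- If $y^k\in L_1$ and $\|y^k\|\to1$, then $\Psi(x)\le\|x-y^k\|+\Phi(y^k)/64+o(1)$, uniformly in $x$. Indeed, $\Phi$ is Lipschitz on bounded sets, so $y^k$ can be normalized.

Put $m=\min(|y_1|,|y_2|)$ and $\bar m=\min(|\bar y_1|,|\bar y_2|)$. Then $\|m-\bar m\|\le1/4$.

1) Suppose $\int_0^1\bar m\ge1/2$. Choose $M>0$ so that the integral of $\bar m$ over any set of measure at most $2/M$ is at most $1/8$. The complement of
$$G=\{|y_1|\le M,\ |y_2|\le M\}$$
has measure at most $2/M$. Hence $\int_Gm\ge1/2-1/8-1/4=1/8$, and so $\int_Gm^2\ge1/64$.

Take $u_k=m\,(1_{A_k^+}-1_{A_k^-})$. Then $u_k\to0$ weakly and $\lim\|u_k\|\le2t$. At each point the numbers $|y_j\pm m|$ are $|y_j|+m$ and $|y_j|-m$ in some order. Therefore $\|y_j+u_k\|\to1$ and
$$\Phi(y_j+u_k)\to\Phi(y_j)-t\int_0^1\big[2\varphi(|y_j|)-\varphi(|y_j|+m)-\varphi(|y_j|-m)\big].$$
Since $\varphi''(s)=-2(1+s)^{-3}$, the integrand is nonnegative, and on $G$ it is at least $2(1+2M)^{-3}m^2$. Together with (6) this gives (7) with $\gamma=(1+2M)^{-3}/32$.

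2) Suppose $\int_0^1\bar m<1/2$. Then
$$\|\bar y_1+\bar y_2\|\ge\int_0^1\big||\bar y_1|-|\bar y_2|\big|=2-2\int_0^1\bar m>1.$$
Choose $h\in C^1[0,1]$ with $|h|\le1$, $h(1)=0$ and $\int_0^1h(\bar y_1+\bar y_2)>1$. For $w=y_1+y_2$, integration by parts gives
$$\frac34<\int_0^1hw\le\|h'\|_{L_2}\,Q(w)^{1/2}.$$
Thus $Q(w)\ge2\gamma$, where $\gamma=\frac9{32}\|h'\|_{L_2}^{-2}$.

Take $v_k=-w1_{A_k^+}$ and $u_k=v_k-t(b_1+b_2)$. Then $\limsup\|u_k\|<3t$. The function $y_1+v_k$ equals $-y_2$ on $A_k^+$ and $y_1$ elsewhere. Hence $\|y_1+v_k\|\to1$ and
$$I(y_1+v_k)\to(1-t)I(y_1)+tI(y_2).$$
Since $Q$ is a quadratic form,
$$Q(y_1+v_k)\to Q\big((1-t)y_1-ty_2\big)=(1-t)Q(y_1)+tQ(y_2)-t(1-t)Q(w).$$
Finally,
$$(x_1+u_k)-(y_1+v_k)=(1-t)b_1-tb_2 .$$
Average the two inequalities (6) with weights $1-t$ and $t$, and use $(1-t)Q(w)\ge\gamma$. This yields (7) for $j=1$. The definition of $u_k$ is symmetric in the two indices, so (7) holds for $j=2$ as well. □

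*Proof of Theorem 3.* Let $\omega_1,\omega_2\in\Omega$ and take $\alpha$ from Proposition 5. Let $\omega_j'\in\Omega\cap B_{1/256}(\omega_j)$, and let $\rho\in(0,1]$ satisfy $\alpha\rho/3\le1/256$.

For $a_j\in B_{\alpha\rho/3}$, the points $x_j=\omega_j'+a_j$ lie in $B_{1/128}(\omega_j)$ and satisfy $\Psi(x_j)\le1/32+\alpha\rho/3$. Proposition 5 with $t=\rho/3$ gives a $u\in B_\rho$ with $x_j+u\in\Omega$ for $j=1,2$. Hence
$$\theta_\rho[\Omega-\omega_1',\Omega-\omega_2'](0)\ge\alpha\rho/3,$$
and therefore $\hat\theta[\Omega-\omega_1,\Omega-\omega_2](0)\ge\alpha/3>0$. □

**Remark 2.** *Theorems 2 and 3 can be read as statements about a single nonempty closed bounded set $\Omega\subset L_1[0,1]$. Its set of chords $\Omega-\Omega$ can be open. Its set of inscribed triangles $\{(\omega_1-\omega_3,\omega_2-\omega_3):\omega_j\in\Omega\}$ never is.*

## 6. Any number of sets

### 6.1. Spaces containing $c_0$

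The next statement extends the examples of open sums in [1, 7] to any number of sets and to uncomplemented copies of $c_0$. Renormings of a similar kind are used in [12].

**Proposition 6.** *Let $X$ contain $c_0$. There is a closed bounded convex set $\Omega\subset X$ with $0\in\operatorname{int}\Omega$ such that, for all $n\ge2$ and all $\omega_1,\dots,\omega_n\in\Omega$, the sets $\Omega-\omega_i$ have a common interior point. All these systems are regular at $0$, and $\nu(X)=\infty$.*

*Proof.* Let $c_0\subset X$ isometrically, with unit vector basis $(e_k)$. Extend the coordinate functionals to norm-one functionals $\xi_k\in X^*$ and put
$$N(x)=\max\Big(\sup_k|\xi_k(x)|,\ 2d(x,c_0)\Big),\qquad g=\sum_{k=1}^\infty2^{-k-1}\xi_k .$$
For $y\in c_0$ we have $\|x\|\le2\|x-y\|+\sup_k|\xi_k(x)|$. Hence $\|x\|/2\le N(x)\le2\|x\|$. Also $|g|\le N/2$. Consequently
$$\Omega=\{x:\ N(x)\le1+g(x)\}$$
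is closed, bounded and convex, and $0$ is an interior point.

Let $\omega\in\Omega$, $\omega\neq0$. Then
$$\limsup_k|\xi_k(\omega)|\le d(\omega,c_0)\le N(\omega)/2.$$
So $N(\omega+te_k)\le N(\omega)$ for all large $k$ and $0<t\le N(\omega)/4$. Since $g(e_k)>0$, it follows that $\omega+te_k\in\operatorname{int}\Omega$. For $\omega=0$ the same inclusion holds when $t$ is small.

One vector $te_k$ therefore serves any finite number of points $\omega_i$, and Proposition 1 (iii) applies. □

### 6.2. An Asplund space without $c_0$

In Theorem 2 it is not enough to assume that $X$ itself does not contain $c_0$. The example superimposes several copies of the countably branching James tree space used in [9].

**Proposition 7.** *There is a space $X$ with separable dual which does not contain $c_0$ and satisfies $\nu(X)=\infty$.*

*Proof.* Fix $n\ge2$. For each $i\ge1$ choose integers $\pi_1(i),\dots,\pi_n(i)\in[0,i-1]$ so that every $n$-tuple of nonnegative integers occurs for some $i$. Regarding $\pi_j(i)$ as the parent of $i$ turns $\{0,1,\dots\}$ into a tree $T_j$ with root $0$. For a real sequence $f$ put
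$$\|f\|_j=\sup\Big(\sum_S\Big(\sum_{i\in S}f(i)\Big)^2\Big)^{1/2},$$
the supremum being taken over finite families of disjoint segments $S$ of $T_j$.

The sequences with $\|f\|_j<\infty$ form a space isometric to a subspace of the James space $JT$ on the dyadic tree. To see this, number the children of each node, send the node with address $(k_1,\dots,k_r)$ to the word $1^{k_1}0\cdots1^{k_r}0$, and extend $f$ by zero. The space $JT$ is separable and does not contain $\ell_1$ [10, 15].

Let $Y_n$ be the space of sequences for which $\max_j\|f\|_j$ is finite, with this norm. It embeds in $JT^n$, so it too is separable and does not contain $\ell_1$. Its unit ball is compact for pointwise convergence. Hence $Y_n=X_n^*$, where $X_n\subset Y_n^*$ is the closed span of the evaluations $e_i:f\mapsto f(i)$.

Let $X$ be the $\ell_2$-sum of the spaces $X_n$, $n\ge2$. Its dual, the $\ell_2$-sum of the $Y_n$, is separable and does not contain $\ell_1$. If $X$ contained $c_0$, then $\ell_1$ would be a quotient of $X^*$ and would embed in $X^*$ by the lifting property. So $X$ does not contain $c_0$.

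Fix $n$ again. Let $x_i^j\in X_n\subset X$ be the sum of the $e_l$ over the segment of $T_j$ joining $0$ to $i$. Then
$$\|x_i^j\|\le1,\qquad x_i^j=x_{\pi_j(i)}^j+e_i\ \ (i\ge1),\qquad\|x_i^j-x_{i'}^j\|\ge1\ \ (i<i').$$
The last inequality follows by evaluating at the indicator of $\{i'\}$.

Take numbers $0<r_0<r_1<\dots<1/4$ and put
$$\Omega_j=\bigcup_{i\ge0}B_{r_i}(x_i^j)\subset X,\qquad j=1,\dots,n.$$
These sets are bounded. They are closed because the balls in each union are at distance at least $1/2$ from one another.

Given $\omega_j\in B_{r_{i_j}}(x^j_{i_j})$, choose $i$ with $\pi_j(i)=i_j$ for all $j$. Since $r_i>r_{i_j}$, the point $\omega_j+e_i$ is interior to $B_{r_i}(x_i^j)$. Thus $e_i$ is a common interior point of the sets $\Omega_j-\omega_j$. By Proposition 1 (iii), no translate is extremal. □

## 7. Extremal characterization of lattices without $c_0$

For Banach lattices the preceding results combine into an existence analogue of [13, Theorem 5].

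**Theorem 4.** *For a Banach lattice $X$, each of the conditions below implies the others:*

(i) *$X$ does not contain $c_0$.*

(ii) *Every system of three nonempty closed bounded sets in $X$ has an extremal translate.*

(iii) *Any three nonempty closed bounded sets in $X$ can be translated so as to have exactly one common point.*

(iv) *For some $n\ge2$, every system of $n$ nonempty closed bounded convex sets in $X$ has a weakly stationary translate.*

*The equivalence fails if "three" is replaced by "two" in (ii).*

*Proof.* Theorem 2 gives (i) ⇒ (ii) and (i) ⇒ (iii). Extremality implies weak stationarity, so (ii) ⇒ (iv). Proposition 6 shows that both (iii) and (iv) fail when (i) does. The last statement follows from Theorem 3 with $X=L_1[0,1]$. □

**Corollary 4.1.** *A Banach lattice has $\nu(X)\in\{2,3,\infty\}$. The three values are taken by $\ell_2$, $L_1[0,1]$ and $c_0$, respectively.*

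Theorems 2 and 3 also determine $\nu$ for other spaces common in variational problems.

**Proposition 8.** *Let $G\subset\mathbb R^m$ be a nonempty open set. Then $\nu(X)=3$ when $X$ is $L_1(G)$, the space $M(G)$ of finite signed Borel measures, $W^{1,1}(G)$ or $BV(G)$.*

*Proof.* Each of these spaces embeds in $M(G)^{m+1}$. With the sum norm this is an abstract $L_1$-space, hence a Banach lattice without $c_0$. Theorem 2 gives $\nu(X)\le3$.

Each of the four spaces contains $L_1[0,1]$. For the last two, use the functions $f(x_1)\chi(x_2,\dots,x_m)$ supported in a small cube, where $\chi\ne0$ is a fixed smooth function with compact support and $f$ ranges over $W_0^{1,1}$ of an interval. Theorem 3 gives $\nu(X)\ge3$. □

**Remark 3.** *Two questions remain open here. For lattices which fail the Radon–Nikodým property but contain neither $c_0$ nor $L_1[0,1]$, we have not decided between the values $2$ and $3$. We also do not know whether any Banach space satisfies $3<\nu(X)<\infty$.*
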